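# Eigenvalue bias for autocorrelated data

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance shrinkage is needed in high dimensions because the sample eigenvalues are too widely spread. Autocorrelation is commonly held to make this worse, but the usual evidence comes from models in which all variables share one autocorrelation function. We ask what remains true when they do not. We prove that (1) for linear processes with arbitrarily slowly decaying autocorrelation, the sample spectrum is asymptotically never flatter than that of white noise: the ratio of any two quantiles is at least the Marchenko–Pastur ratio. This follows from a sharp density bound which holds for every covariance structure of the data matrix. We then show that (2) autocorrelation can nevertheless *reduce* the bias, relative to i.i.d. data with the same covariance. It always increases the statistic $\operatorname{tr}\varphi(\mathbf S)$, asymptotically, if and only if $\varphi'$ is operator monotone.

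## 1 Introduction and Motivation

When the number of observations $n$ is comparable to the dimensionality $p$, the spectrum of the sample covariance $\mathbf S$ is much wider than that of the population covariance $\mathbf C$ [MP67]. Linear shrinkage,

$$\mathbf C^{sh}=(1-\lambda)\mathbf S+\lambda\,p^{-1}\operatorname{tr}(\mathbf S)\,\mathbf I,$$

pulls the eigenvalues back together [LW04]. Sancetta [San08] and Bartz and Müller [BM14] adapted the choice of $\lambda$ to time series. The motivation in [BM14] is that dependence reduces the effective sample size, and their Figure 1 shows the eigenvalue bias growing with the autocorrelation.

Is this a general law? The simulations in [BM14] use an AR(1) model with parameter matrix $\psi\mathbf I$. This model is *separable*: all directions in data space have the same autocorrelation. For separable models, such comparisons follow from classical majorization arguments [MP65, JB06]. Data such as EEG, however, mix sources with different rhythms, and then these arguments do not apply.

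Without separability, the spectrum is described implicitly by a matrix Dyson equation [HLN06, ROBS08, BBvH23]. Much is known about the regularity of its solution [AEK17, AEK19]. The closest comparison results known to us concern particular functionals. For independent entries with unequal variances, Sidorenko's inequality for trees [Sid93] bounds the integer moments from below by those of the Marchenko–Pastur law. Mai and Speicher [MS24] express the determinant through Gurvits' capacity [Gur04], and Kargin [Kar26a] bounds the density at the origin. These results do not order the quantiles or the convex functionals of the spectrum.

In this paper we show that (i) the Marchenko–Pastur law is the least dispersed among all spectra of centred data matrices given by the Dyson equation, so that (ii) for $\mathbf C\propto\mathbf I$ autocorrelation cannot reduce any convex measure of eigenvalue bias. For general $\mathbf C$, we (iii) determine exactly which smooth measures of bias always grow with the autocorrelation and (iv) give AR(1) examples in which familiar ones decrease.

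## 2 Eigenvalue bias under autocorrelation

Let $\vec x_t\in\mathbb R^p$ be weakly stationary with mean zero and autocovariances $\mathbf C_h=\mathbb E[\vec x_{t+h}\vec x_t^\top]$, so that $\mathbf C=\mathbf C_0$. We write $\mathbf X=(\vec x_1,\dots,\vec x_n)$ and $\mathbf S=\mathbf X\mathbf X^\top/n$. The eigenvalues of $\mathbf S$ are $\ell_1\ge\dots\ge\ell_p$, and those of $\mathbf C$ are denoted by $\gamma_i$. For convex $\varphi$, Jensen's inequality gives $\mathbb E\operatorname{tr}\varphi(\mathbf S)\ge\operatorname{tr}\varphi(\mathbf C)$. Every convex $\varphi$ thus provides a measure of eigenvalue bias.

**The separable case** For Gaussian data with $\mathbf C_h=r_h\mathbf C$, a rotation in time gives $\mathbf S=\sum_k a_k\vec z_k\vec z_k^\top$. Here the $\vec z_k\sim\mathcal N(0,\mathbf C)$ are independent, $a_k\ge0$ and $\sum_k a_k=1$. Since $\mathbb E\operatorname{tr}\varphi(\mathbf S)$ is convex and symmetric in the weights, it is smallest for equal weights, that is, for i.i.d. data [MP65].

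**The general case** All second moments of $\mathbf X$ that we need are contained in the maps

$$\eta(\mathbf G)=\tfrac1n\mathbb E[\mathbf X\mathbf G\mathbf X^\top]=\tfrac1n\sum_{s,t}G_{st}\mathbf C_{s-t},\qquad \eta^*(\mathbf F)=\tfrac1n\mathbb E[\mathbf X^\top\mathbf F\mathbf X].$$

For $\operatorname{Im}w>0$, the Dyson equation

$$\mathbf F^{-1}=w\mathbf I_p-\eta(\mathbf G),\qquad \mathbf G^{-1}=w\mathbf I_n-\eta^*(\mathbf F)\tag{1}$$

has a unique solution with negative definite imaginary parts [HRS07]. It defines a probability measure $\mu_\eta$ on $[0,\infty)$ by

$$\frac1p\operatorname{tr}\mathbf F(w)=\int\frac{w}{w^2-\ell}\,d\mu_\eta(\ell).$$

This measure is the deterministic approximation to the spectrum of $\mathbf S$. White noise has $\eta_0(\mathbf G)=n^{-1}\operatorname{tr}(\mathbf G)\mathbf I_p$ and yields the Marchenko–Pastur law $\mathrm{MP}_{p/n}$ with mean one.

We describe a measure $\mu$ by its scree curve $Q_\mu(u)=\inf\{\ell\ge0:\mu((\ell,\infty))\le u\}$. The scree curve of $\mathrm{MP}_c$ is denoted by $Q_c$. It is positive and continuous on $(0,\min(1,1/c))$.

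**Damping the autocorrelation** Let $(r_h)$ be the autocorrelation function of a real stationary process. A *damped version* of the data has the autocovariances $r_h\mathbf C_h$, and we denote its sample covariance by $\mathbf S^r$. Damping leaves $\mathbf C$ unchanged. The choice $r_h=\mathbb 1\{h=0\}$ removes all autocorrelation, while $r_h=\rho^{|h|}$ multiplies the parameter matrix of an AR(1) model by $\rho$.

### 2.1 Theoretical results

Our first result is exact and needs no assumptions on the second moments, not even stationarity.

**Theorem 1** (extremality of the Marchenko–Pastur law). *For all $p$, $n$ and every covariance structure of $\mathbf X$, the ratio $Q_{\mu_\eta}(u)/Q_{p/n}(u)$ is nonincreasing on $0<u<\min(1,n/p)$.*

*Proof.* See the supplemental material. □

**Remarks on Theorem 1** (i) On a logarithmic scale, every scree curve falls at least as steeply as that of white noise, at every position. In the terminology of [SS07], $\mathrm{MP}_{p/n}$ is the minimum in the star order. (ii) The density of $\log\ell$ under $\mathrm{MP}_{p/n}$ has maximum $\sqrt{n/p}/\pi$. Hence, for $0<a<b$,

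$$\mu_\eta([a,b])\le\frac1\pi\sqrt{\frac np}\,\log\frac ba ,$$

and the constant is optimal.

To pass to the sample eigenvalues, we let the model depend on $p$ and take $p\to\infty$. Let $\boldsymbol\Sigma$ be the $np\times np$ covariance matrix of the entries of $\mathbf X$, and let $\|\cdot\|$ denote the operator norm.

**Assumption 1** (**A1**, proportional growth). *We have $p/n\to c\in(0,\infty)$ and $p^{-1}\operatorname{tr}\mathbf C\to\bar\gamma\in(0,\infty)$.*

**Assumption 2** (**A2**, linear process). *We have $\mathbf X/\sqrt n=\sum_a\xi_a\mathbf B_a$, a finite or countable sum with deterministic real matrices $\mathbf B_a$. The $\xi_a$ are independent with mean zero, variance one and $\mathbb E\xi_a^4\le K_1$, where $K_1$ does not depend on $p$.*

**Assumption 3** (**A3**, fading memory). *We have $\theta:=\|\boldsymbol\Sigma\|/n\to0$.*

**Assumption 4** (**A4**, Gaussian data with bounded spectrum). *$\mathbf X$ is Gaussian and $\|\boldsymbol\Sigma\|\le K_2$, where $K_2$ does not depend on $p$.*

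**Remarks on the assumptions** **A2** covers all Gaussian processes and all vector moving averages whose innovations have independent components with bounded kurtosis. Since $\|\boldsymbol\Sigma\|\le\sum_{|h|<n}\|\mathbf C_h\|$, **A3** allows the autocovariances to decay arbitrarily slowly. They need not commute or be symmetric. **A4** holds for Gaussian processes with a bounded spectral density and is not needed for the next theorem.

**Theorem 2** (white noise has the flattest sample spectrum). *Let **A1**, **A2**, **A3** hold. For $0<u<v<\min(1,1/c)$,*

$$\frac{\ell_{\lceil vp\rceil}}{Q_c(v)}\le\frac{\ell_{\lceil up\rceil}}{Q_c(u)}+o_P(1).\tag{2}$$

*Moreover, for every $u\in[0,1]$ and every continuous convex function $\varphi$ on $[0,\infty)$,*

$$\frac1p\sum_{i\le up}\ell_i\ge\bar\gamma\int_0^uQ_c-o_P(1),\qquad \frac1p\operatorname{tr}\varphi(\mathbf S)\ge\int\varphi(\bar\gamma\ell)\,d\mathrm{MP}_c(\ell)-o_P(1).\tag{3}$$

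*Proof.* See the supplemental material. □

**Remarks on Theorem 2** (i) All three bounds are attained by Gaussian white noise. For $\mathbf C\propto\mathbf I$, they confirm the picture of [BM14] without separability.

(ii) **A3** cannot be dropped. Let $p=n$, $\vec x_0\sim\mathcal N(0,\mathbf I)$, and let $\vec x_{t+1}$ be the cyclic shift of $\vec x_t$. Then $\theta=1$, and the eigenvalues of $\mathbf S$ are periodogram ordinates with limiting scree curve $-\log u$. As $u\to1$, $Q_1(u)$ is of order $(1-u)^2$, so eq. (2) fails.

(iii) Let $\mathbf C=\mathbf I$, let **A4** hold and let $0\le\varphi''\le M$. Then $p^{-1}\operatorname{tr}\mathbf S^2$ concentrates around its mean. Applying eq. (3) to $\varphi$ and to $M\ell^2/2-\varphi$ gives, up to $o_P(1)$,

$$0\le\frac1p\operatorname{tr}\varphi(\mathbf S)-\int\varphi\,d\mathrm{MP}_c\le\frac M2\Big(\frac1p\sum_{ij}\operatorname{Var}(S_{ij})-c\Big).$$

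The quantity estimated in [San08, BM14] therefore controls the additional bias of all these statistics at once.

Theorem 2 compares with white noise. The next result compares with less autocorrelated data *of the same covariance*. Recall that $g$ is operator monotone if $\mathbf M\succeq\mathbf M'\succ0$ implies $g(\mathbf M)\succeq g(\mathbf M')$ in every dimension.

**Theorem 3** (statistics whose bias always grows). *Let $\varphi$ be continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$. The following are equivalent.*

*(a) Whenever the data and a damped version satisfy **A1**–**A4**,*

$$p^{-1}\operatorname{tr}\varphi(\mathbf S)\ge p^{-1}\operatorname{tr}\varphi(\mathbf S^r)-o_P(1).\tag{4}$$

*(b) Statement (a) holds in the special case where the variables are independent AR(1) processes and $r_h=\mathbb 1\{h=0\}$.*

*(c) $\varphi'$ is operator monotone on $(0,\infty)$.*

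*If (c) holds and $\varphi$ grows at most linearly, then eq. (4) holds without **A4**.*

*Proof.* See the supplemental material. □

**Remarks on Theorem 3** (i) Condition (c) holds for $\ell^k$ with $1\le k\le2$, for $-\ell^k$ with $0<k<1$, for $\ell\log\ell$ and for $-\log(t+\ell)$ with $t>0$. It fails for the convex functions $1/(t+\ell)$ and $\ell^k$ with $k>2$.

(ii) By Loewner's theorem, the functions in (c) are, up to affine terms, the mixtures of $\ell^2$ and $-\log(t+\ell)$. Both belong to linear shrinkage: the bias of $\operatorname{tr}\mathbf S^2$ is $\sum_{ij}\operatorname{Var}(S_{ij})$, and $t\mathbf I+\mathbf S$ is a multiple of $\mathbf C^{sh}$ for a suitable $\lambda$. For every other $\varphi$, eq. (4) has a counterexample.

## 3 Examples

The following examples are computed analytically.

**Extreme eigenvalues** Eq. (3) implies $\ell_1\ge\bar\gamma(1+\sqrt c)^2-o_P(1)$ and, for $c<1$, $\ell_p\le\bar\gamma(1-\sqrt c)^2+o_P(1)$. At the ratio $c=200/250$ used in [BM14], no process satisfying **A1**–**A3** has an asymptotic sample condition number below the white noise value of about $322$.

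**The trace of the precision matrix** Take $k$ equally large groups of independent Gaussian AR(1) variables, with variance $\gamma_a$ and coefficient $\psi_a$ in group $a$. The proof of Theorem 3 shows that, to first order in $c$, autocorrelation changes $p^{-1}\operatorname{tr}\varphi(\mathbf S)$ by $cD/k^2$, where

$$D=\sum_{a,b}L_{ab}\,\gamma_a\gamma_b\frac{\psi_a\psi_b}{1-\psi_a\psi_b},\qquad L_{ab}=\frac{\varphi'(\gamma_a)-\varphi'(\gamma_b)}{\gamma_a-\gamma_b},\quad L_{aa}=\varphi''(\gamma_a).\tag{5}$$

The behaviour of $\varphi$ near zero plays no role in this calculation. For $\varphi(\ell)=1/\ell$ we have $L_{ab}\gamma_a\gamma_b=1/\gamma_a+1/\gamma_b$. Variances $(1,100)$ and coefficients $(-0.3,0.7)$ give $D\approx-0.13$. For small $c$, the autocorrelated data thus overestimate $\operatorname{tr}\mathbf C^{-1}$ by less than i.i.d. data do.

**A strong source** Take independent Gaussian AR(1) variables: one with variance $\gamma$ and coefficient $\psi'$, and $p-1$ with variance one and coefficient $\psi$. Let $\vec z$ be the time course of the first, and let $R_{st}=\psi^{|s-t|}$. As $\gamma\to\infty$, first-order perturbation of $\mathbf X^\top\mathbf X/n$ and dominated convergence give

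$$\mathbb E\ell_1-\gamma\longrightarrow\frac{p-1}{n}\,\mathbb E\frac{\vec z^\top\mathbf R\vec z}{\vec z^\top\vec z}.$$

As $p/n\to c$, the right-hand side tends to $c(1+\psi\psi')/(1-\psi\psi')$. For $\psi=0.7$, this is $2.92$ times the i.i.d. bias if $\psi'=0.7$, but only $0.34$ times the i.i.d. bias if $\psi'=-0.7$. The bias depends on the background power at the frequencies which the source occupies.

## 4 Discussion

The notion of a reduced effective sample size suggests that autocorrelation harms every aspect of the sample spectrum. We have shown that (i) this is correct in a strong sense for isotropic covariances, because white noise has the flattest sample spectrum. For general covariances, it is (ii) correct for the squared error on which analytic shrinkage is based and for the log-determinants of shrinkage estimators, but (iii) among smooth linear spectral statistics only for their mixtures.

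When sources differ in both variance and rhythm, the bias of one statistic can therefore grow while that of another falls, and no single effective sample size describes both. Our statements on sample eigenvalues are asymptotic, and they do not cover general nonlinear processes.

---

# Supplemental Material

## 1 Preliminaries

**The free model** The map $\eta$ depends only on second moments. We can therefore write $\eta(\mathbf G)=\sum_a\mathbf B_a\mathbf G\mathbf B_a^\top$ and $\eta^*(\mathbf F)=\sum_a\mathbf B_a^\top\mathbf F\mathbf B_a$ with finitely many real matrices $\mathbf B_a$. Put

$$\breve{\mathbf B}=\begin{pmatrix}0&\mathbf B\\\mathbf B^\top&0\end{pmatrix},\qquad \mathbf W=\sum_a\breve{\mathbf B}_a\otimes s_a,$$

where $(s_a)$ is a free semicircular family with trace $\tau$. We use the following known facts.

* We have $(\mathrm{id}\otimes\tau)(w-\mathbf W)^{-1}=\operatorname{diag}(\mathbf F,\mathbf G)$, where $\mathbf F,\mathbf G$ solve eq. (1) [HRS07].
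* With $\sigma^2=\max(\|\eta(\mathbf I)\|,\|\eta^*(\mathbf I)\|)$, we have $\|\mathbf W\|\le2\sigma$ [BBvH23, Lemma 2.5].
* For $\mathbf Y=\sum_ag_a\mathbf B_a$ with i.i.d. standard Gaussian $g_a$, [BBvH23, Theorem 2.8 and Remark 2.6] gives

$$\big\|\mathbb E(w-\breve{\mathbf Y})^{-1}-\operatorname{diag}(\mathbf F,\mathbf G)\big\|\le\frac{2\sigma^2\|\operatorname{Cov}(\mathbf Y)\|}{(\operatorname{Im}w)^5}.\tag{6}$$

**The logarithmic potential** Let $q=\operatorname{tr}(\mathbf F\eta(\mathbf G))=\operatorname{tr}(\eta^*(\mathbf F)\mathbf G)$. Eq. (1) yields

$$w\operatorname{tr}\mathbf F=p+q,\qquad w\operatorname{tr}\mathbf G=n+q.\tag{7}$$

Let $\nu$ be the spectral measure of $\mathbf W$, normalized to have mass $p+n$. Its Cauchy transform is $\operatorname{tr}\mathbf F+\operatorname{tr}\mathbf G=2\operatorname{tr}\mathbf F+(n-p)/w$. Hence

$$N(s):=\nu((s,\infty))=p\,\mu_\eta((s^2,\infty)),\qquad s>0.$$

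The measure with Cauchy transform $\operatorname{tr}\mathbf G$ has mass $p\mu_\eta(\{0\})+n-p\ge0$ at zero, so $\mu_\eta((0,\infty))\le\min(1,n/p)$. The mean of $\mu_\eta$ is $p^{-1}\operatorname{tr}\eta(\mathbf I)$.

With principal logarithms,

$$\int\log(w-s)\,d\nu(s)=-\operatorname{tr}\log\mathbf F-\operatorname{tr}\log\mathbf G+q.\tag{8}$$

Identities of this type are known [HLN07, Kar26b]. To verify eq. (8), differentiate the right-hand side. By eq. (1) the derivative is $2q'-w(\operatorname{tr}\mathbf F'+\operatorname{tr}\mathbf G')$, which equals $\operatorname{tr}\mathbf F+\operatorname{tr}\mathbf G$ by eq. (7). Both sides of eq. (8) are $(p+n)\log w+o(1)$ as $w\to\mathrm i\infty$.

## 2 Proof of Theorem 1

At almost every point of the spectrum we reduce eq. (1) to relations between $p+n$ angles. These angles determine both the density and the mass to the right of the point. We first prove the required inequality for the angles.

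**A trigonometric inequality** A *configuration* consists of angles $\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_n\in(0,\pi)$ and weights $m_{ij}\ge0$ such that, with $a_i=\cot\alpha_i$ and $b_j=\cot\beta_j$, for all $i$ and $j$,

$$\sum_jm_{ij}=\sin^2\alpha_i,\qquad\sum_im_{ij}=\sin^2\beta_j,\tag{9}$$

$$\sum_jm_{ij}(a_i+b_j)>0,\qquad\sum_im_{ij}(a_i+b_j)>0.\tag{10}$$

We attach to it the two numbers

$$J=\frac12\sum_i\sin2\alpha_i+\frac12\sum_j\sin2\beta_j,\qquad N=\frac1\pi\Big(\sum_i\alpha_i+\sum_j\beta_j-J\Big).\tag{11}$$

A configuration is *homogeneous* if all $\alpha_i$ equal some $\alpha_0$ and all $\beta_j$ equal some $\beta_0$.

**Lemma 1.** *Let $(J,N)$ belong to any configuration and $(J_0,N_0)$ to a homogeneous one with the same $p$ and $n$. If $N=N_0$, then $J\le J_0$.*

*Proof.* Put $a_0=\cot\alpha_0$, $b_0=\cot\beta_0$ and $\omega=\alpha_0+\beta_0$. Eq. (10) gives $a_0+b_0>0$, that is, $\omega<\pi$. Define

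$$\chi(\delta)=\delta\cos\omega-\tfrac12\sin(\omega+2\delta)+\tfrac12\sin\omega,\qquad\chi'(\delta)=2\sin\delta\,\sin(\omega+\delta).$$

We have $\chi(0)=0$. The sign of $\chi'$ and the symmetry $\chi'(\pi-\omega-\delta)=\chi'(\delta)$ show that

$$\chi\ge0\text{ on }[-\omega,\pi-\omega],\qquad\chi(\delta)+\chi(\pi-\omega-\delta)=\chi(\pi-\omega)\ge0\text{ for all }\delta.\tag{12}$$

Consider $\Xi=\sum_i\chi(\alpha_i-\alpha_0)+\sum_j\chi(\beta_j-\beta_0)$. By eq. (9), $\sum_i\sin^2\alpha_i=\sum_j\sin^2\beta_j$, so $\sum_i\cos2\alpha_i-\sum_j\cos2\beta_j=p-n$. With $\zeta=\beta_0-\alpha_0$, it follows that

$$\frac12\sum_i\sin(2\alpha_i+\zeta)+\frac12\sum_j\sin(2\beta_j-\zeta)=J\cos\zeta+\frac{p-n}2\sin\zeta.$$

Thus $\Xi$ equals $(\pi N+J)\cos\omega-J\cos\zeta$ plus a constant which depends only on $p,n,\alpha_0,\beta_0$. Since $\Xi$ vanishes for the homogeneous configuration,

$$\Xi=\pi(N-N_0)\cos\omega-2(J-J_0)\sin\alpha_0\sin\beta_0 .$$

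It remains to show that $\Xi\ge0$. Single terms of $\Xi$ can be negative, and we use eq. (10) to compensate for them. For $\alpha,\beta\in(0,\pi)$ define

$$f(\cot\alpha)=\frac{\chi(\alpha-\alpha_0)}{\sin^2\alpha},\qquad g(\cot\beta)=\frac{\chi(\beta-\beta_0)}{\sin^2\beta}.$$

By eq. (9), $\Xi=\sum_{ij}m_{ij}\,(f(a_i)+g(b_j))$. Let $f_+=f\,\mathbb 1_{[a_0,\infty)}$ and $g_+=g\,\mathbb 1_{[b_0,\infty)}$.

*The functions $f_+$ and $g_+$ are convex and nondecreasing.* Write $a=\cot\alpha$. The function $\chi(\alpha-\alpha_0)-\alpha\cos\omega$ is a linear combination of $1$, $\sin2\alpha$ and $\cos2\alpha$. Hence $f(a)$ is $(1+a^2)\alpha\cos\omega$ plus a polynomial in $a$ of degree at most two, and

$$f''(a)=\text{const}+(2\alpha-\sin2\alpha)\cos\omega .$$

So $f''$ is monotone and has a finite limit at $+\infty$. By eq. (12), $f\ge0$ on $[-b_0,\infty)$, and therefore this limit is nonnegative. The interior point $a_0$ is a zero of $f$, so $f'(a_0)=0$ and $f''(a_0)\ge0$. Hence $f''\ge0$ on $[a_0,\infty)$, which proves the claim for $f_+$. The argument for $g_+$ is the same.

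*For all real $a$, we have $f(a)\ge f_+(a)-g_+(-a)$.* For $a\ge a_0$ this is an equality, since $-a<b_0$. For $-b_0<a<a_0$ it states that $f(a)\ge0$. For $a\le-b_0$ it states that $f(a)+g(-a)\ge0$, which is the second part of eq. (12), because $-a=\cot(\pi-\alpha)$. Symmetrically, $g(b)\ge g_+(b)-f_+(-b)$.

Together these bounds give

$$\Xi\ge\sum_i\sum_jm_{ij}\big(g_+(b_j)-g_+(-a_i)\big)+\sum_j\sum_im_{ij}\big(f_+(a_i)-f_+(-b_j)\big).$$

For fixed $i$, the $m_{ij}$-weighted mean of the $b_j$ exceeds $-a_i$ by eq. (10). By Jensen's inequality and the monotonicity of $g_+$, each inner sum in the first term is nonnegative. The second term is treated in the same way. □

**Regularization** Replacing $\eta$ by $\eta+\varepsilon\eta_0$ changes $\mathbf W$ by $\mathcal O(\sqrt\varepsilon)$ in norm. The conclusion of Theorem 1 is preserved under weak limits, since scree curves converge at continuity points and are right-continuous. We may therefore assume that $\eta$ contains the summand $\varepsilon\eta_0$ with $\varepsilon>0$. Then

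$$\operatorname{Im}(\mathbf F^{-1})\succeq\frac\varepsilon n|\operatorname{Im}\operatorname{tr}\mathbf G|\,\mathbf I,\qquad\operatorname{Im}(\mathbf G^{-1})\succeq\frac\varepsilon n|\operatorname{Im}\operatorname{tr}\mathbf F|\,\mathbf I.\tag{13}$$

In particular $|\operatorname{Im}\operatorname{tr}\mathbf F|\cdot|\operatorname{Im}\operatorname{tr}\mathbf G|\le pn/\varepsilon$. The two traces differ by $(n-p)/w$, so both imaginary parts are bounded outside any neighbourhood of $w=0$. Hence $\nu$ has a locally bounded density on $(0,\infty)$, and $N$ is locally Lipschitz there.

The entries of $\mathbf F$ and $\mathbf G$ are Cauchy transforms of finite complex measures. For almost every $s>0$, they thus have finite limits as $w\to s+\mathrm i0$. These limits satisfy $\mathbf F(s-\eta(\mathbf G))=\mathbf I$ and $\mathbf G(s-\eta^*(\mathbf F))=\mathbf I$, and therefore eq. (1), (7) and (13). With $J(s):=-\operatorname{Im}q$, Stieltjes inversion and eq. (7) give, almost everywhere,

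$$-sN'(s)=\frac2\pi J(s).\tag{14}$$

**Reduction to angles** Fix such a point $s$ with $J(s)>0$. By eq. (7) and (13), $\operatorname{Im}\mathbf F$ and $\operatorname{Im}\mathbf G$ are negative definite. We diagonalize the real and the imaginary part simultaneously by congruence, as in the polar decomposition of [AEK19]:

$$\mathbf F=\mathbf U\operatorname{diag}(e^{-\mathrm i\alpha_i})\mathbf U^*,\qquad\mathbf G=\mathbf V\operatorname{diag}(e^{-\mathrm i\beta_j})\mathbf V^*,\qquad\alpha_i,\beta_j\in(0,\pi).$$

Here $\mathbf U$ and $\mathbf V$ are invertible, with columns $\vec u_i$ and $\vec v_j$. Put $k_{ij}=\sum_a|\vec u_i^{\,*}\mathbf B_a\vec v_j|^2$. By eq. (1), the diagonal entries of $\mathbf U^*\mathbf F^{-1}\mathbf U$ and $\mathbf V^*\mathbf G^{-1}\mathbf V$ satisfy

$$e^{\mathrm i\alpha_i}+\sum_jk_{ij}e^{-\mathrm i\beta_j}=s\|\vec u_i\|^2,\qquad e^{\mathrm i\beta_j}+\sum_ik_{ij}e^{-\mathrm i\alpha_i}=s\|\vec v_j\|^2.$$

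Set $m_{ij}=k_{ij}\sin\alpha_i\sin\beta_j$, and multiply the two equations by $\sin\alpha_i$ and $\sin\beta_j$, respectively. The imaginary parts give eq. (9) and the real parts give eq. (10). We have obtained a configuration.

Since $q=\sum_{ij}k_{ij}e^{-\mathrm i(\alpha_i+\beta_j)}$, we have $J(s)=\sum_{ij}m_{ij}(a_i+b_j)$. By eq. (9), this is the number $J$ of eq. (11).

Next, $\operatorname{Im}\operatorname{tr}\log\mathbf F=-\sum_i\alpha_i$. To see this, deform $\mathbf U$ to $\mathbf I$ through invertible complex matrices. The imaginary part stays negative definite, so the spectrum stays in the open lower half-plane and $\operatorname{Im}\operatorname{tr}\log$ varies continuously. Modulo $2\pi$ it equals the argument of the determinant, which is constant. The same applies to $\mathbf G$. The imaginary part of eq. (8) at $w=s+\mathrm i0$ now reads

$$\pi N(s)=\sum_i\alpha_i+\sum_j\beta_j-J(s).$$

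So $N(s)$ is the number $N$ of eq. (11).

**Comparison with white noise** Let $N_0(s)$ and $J_0(s)$ be the corresponding functions for $\eta_0$. In this case $\mathbf F$ and $\mathbf G$ are multiples of the identity, and eq. (1) reduces to a quadratic equation. Whenever $s^2$ lies in the open Marchenko–Pastur bulk, the boundary values exist, $J_0(s)>0$ and the configuration is homogeneous. On this range $N_0$ is a decreasing diffeomorphism onto $(0,\min(p,n))$.

On the interval where $0<N(s)<\min(p,n)$, define the locally Lipschitz function $h(s)=N_0^{-1}(N(s))$. Eq. (14) and Lemma 1 give, almost everywhere,

$$\frac{d\log h(s)}{d\log s}=\frac{J(s)}{J_0(h(s))}\le1,$$

the case $J(s)=0$ being trivial. Hence $s/h(s)$ is nondecreasing.

Let $0<u<\min(1,n/p)$. If $Q_{\mu_\eta}(u)=s^2>0$, then $N(s)=pu$ by continuity, and $Q_{p/n}(u)=h(s)^2$. The ratio in Theorem 1 thus equals $(s/h(s))^2$, and it is nonincreasing in $u$ as long as it is positive. Once it vanishes, it stays zero. □

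## 3 Proof of Theorem 2

**Approximation of the sample spectrum** We combine eq. (6) with Lindeberg's replacement method [Cha06] and a truncation.

**Lemma 2.** *Under **A1**, **A2**, **A3**, we have $p^{-1}\operatorname{tr}\mathbf S\to\bar\gamma$ in probability. Every subsequence has a further subsequence along which $\mu_\eta$ converges weakly. Along it, the empirical eigenvalue distribution of $\mathbf S$ converges weakly in probability to the same limit.*

*Proof.* The matrix with entries $M_{ab}=\operatorname{tr}(\mathbf B_a\mathbf B_b^\top)$ has norm $\theta$ and trace $\operatorname{tr}\mathbf C$. Hence $\|\mathbf B_a\|_F^2\le\theta$ and $\sum_a\|\mathbf B_a\|_F^2=\operatorname{tr}\mathbf C$. The quadratic form $\operatorname{tr}\mathbf S=\sum_{ab}M_{ab}\xi_a\xi_b$ has variance at most $(K_1+2)\theta\operatorname{tr}\mathbf C$, which proves the first claim. The measures $\mu_\eta$ have bounded means and are therefore tight.

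Fix $w$ with $\operatorname{Im}w>0$, and put $d=p+n$, $\mathbf Y=\mathbf X/\sqrt n$ and

$$e(\mathbf Y)=d^{-1}\big(\operatorname{tr}(w-\breve{\mathbf Y})^{-1}-\operatorname{tr}\mathbf F-\operatorname{tr}\mathbf G\big).$$

By the continuity theorem for Cauchy transforms, it suffices to show that $\mathbb E|e(\mathbf Y)|^2\to0$.

The function $e$ is bounded. Uniformly in $\mathbf Y$, its first derivative in a direction $\mathbf B$ is $\mathcal O(\|\mathbf B\|_F/\sqrt d)$, and its $k$-th derivative is $\mathcal O(\|\mathbf B\|_F^k/d)$ for $k=2,3$. So the third derivative of $|e|^2$ is $\mathcal O(\|\mathbf B\|_F^3/d)$. Replacing the $\xi_a$ one at a time by standard Gaussians changes $\mathbb E|e|^2$ by

$$\mathcal O\Big(d^{-1}\sum_a\|\mathbf B_a\|_F^3\Big)=\mathcal O(\sqrt\theta).$$

We may thus assume that $\mathbf Y$ is Gaussian. The Gaussian Poincaré inequality then gives $\operatorname{Var}e=\mathcal O(\theta/d)$.

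To bound $\mathbb Ee$, let $\boldsymbol\Pi$ and $\boldsymbol\Pi'$ project onto the eigenspaces of $\eta(\mathbf I)$ and $\eta^*(\mathbf I)$ with eigenvalues at most $\theta^{-1/2}$. Both matrices have trace $\operatorname{tr}\mathbf C$, so each projection removes at most $\sqrt\theta\operatorname{tr}\mathbf C$ dimensions. Replace every $\mathbf B_a$ by $\boldsymbol\Pi\mathbf B_a\boldsymbol\Pi'$. This perturbs $\breve{\mathbf Y}$ and $\mathbf W$, and hence their bounded resolvents, by operators of normalized rank $\mathcal O(\sqrt\theta)$. The normalized traces of the resolvents change by $\mathcal O(\sqrt\theta)$. The new model has $\sigma^2\le\theta^{-1/2}$ and $\|\operatorname{Cov}(\mathbf Y)\|\le\theta$, so eq. (6) yields $\mathbb Ee=\mathcal O(\sqrt\theta)$. □

**Quantiles** Rescale so that $\bar\gamma=1$. It suffices to argue along a subsequence as in Lemma 2. Let $Q$ be the scree curve of the limit and $u_*=\min(1,1/c)$. By Theorem 1 and $Q_{p/n}\to Q_c$, the ratio $Q/Q_c$ is nonincreasing on $(0,u_*)$. Choose continuity points $u',v'$ of $Q$ with $u<u'<v'<v$. Then

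$$\ell_{\lceil up\rceil}\ge Q(u')-o_P(1),\qquad\ell_{\lceil vp\rceil}\le Q(v')+o_P(1).$$

Letting $u'\downarrow u$ and $v'\uparrow v$ and using the continuity of $Q_c$ proves eq. (2).

**Partial sums and convex functions** Both $Q$ and $Q_c$ vanish beyond $u_*$, and $\int_0^1Q\le1=\int_0^1Q_c$ by Fatou's lemma. Since $Q/Q_c$ is nonincreasing, its $Q_c$-weighted mean over $(u,u_*)$ is at most its weighted mean over $(0,u_*)$, which is at most one. For $u>0$ we obtain

$$\frac1p\sum_{i>up}\ell_i\ \xrightarrow{\ P\ }\ \int_u^1Q\ \le\ \int_u^1Q_c .$$

Subtracting this from $p^{-1}\operatorname{tr}\mathbf S\to1$ proves the first part of eq. (3).

For $a>0$, choose $u=\mathrm{MP}_c((a,\infty))$ and use $\sum_i(\ell_i-a)_+\ge\sum_{i\le up}(\ell_i-a)$. This proves the second part for $\varphi(\ell)=(\ell-a)_+$. For affine $\varphi$ it holds with equality. A general continuous convex $\varphi$ has minorants which are affine plus a finite positive combination of functions $(\ell-a)_+$, and which approximate it uniformly on the support of $\mathrm{MP}_c$. The claim follows. □

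## 4 Proof of Theorem 3

We use Loewner's theorem [Bha97, Chapter V] in two forms. First, $\varphi'$ is operator monotone if and only if the matrix $(L_{ab})$ of eq. (5) is positive semidefinite for every finite set of positive numbers $\gamma_a$. Second, in this case the integral representation of $\varphi'$ integrates to

$$\varphi(\ell)=c_0+c_1\ell+c_2(\ell-1)^2+\int\varphi_t(\ell)\,\kappa(dt),\qquad\varphi_t(\ell)=\frac{\ell-1}{t+1}-\log\frac{t+\ell}{t+1}\ge0,\tag{15}$$

with $c_2\ge0$ and a positive measure $\kappa$ on $[0,\infty)$. Because $\varphi$ is continuous at zero, $\kappa(\{0\})=0$, and eq. (15) extends to $\ell=0$ by monotone convergence.

Clearly (a) implies (b).

**(c) implies (a)** We use a variational formula related to those in [Gur04, MS24, Kar26b]. For $t>0$ and positive definite $\mathbf P$ ($p\times p$) and $\mathbf P'$ ($n\times n$), define

$$\mathcal E_\eta(\mathbf P,\mathbf P')=\operatorname{tr}(\mathbf P\eta(\mathbf P'))+\sqrt t\,(\operatorname{tr}\mathbf P+\operatorname{tr}\mathbf P')-\log\det\mathbf P-\log\det\mathbf P'-p-n.$$

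At $w=\mathrm i\sqrt t$, the matrices $\mathrm i\mathbf F=\mathbf U\mathbf U^*$ and $\mathrm i\mathbf G=\mathbf V\mathbf V^*$ are positive definite, being the diagonal blocks of $(\mathrm{id}\otimes\tau)\sqrt t\,(t+\mathbf W^2)^{-1}$. By eq. (1), they form a critical point of $\mathcal E_\eta$.

Any other pair lies on a curve $x\mapsto(\mathbf Ue^{x\mathbf H}\mathbf U^*,\mathbf Ve^{x\mathbf H'}\mathbf V^*)$ with Hermitian $\mathbf H,\mathbf H'$. Along this curve, $\mathcal E_\eta$ is an affine function of $x$ plus a nonnegative combination of exponentials, and so it is convex. The critical point is therefore a global minimum. Evaluating it with eq. (7) and the real part of eq. (8) gives

$$p\int\log(t+\ell)\,d\mu_\eta(\ell)+\frac{n-p}2\log t=\min\mathcal E_\eta .$$

The damped data have $\eta^r(\mathbf P')=\eta(\mathbf R\circ\mathbf P')$, where $R_{st}=r_{s-t}$ and $\circ$ is the entrywise product. As $\mathbf R$ is a correlation matrix, $\mathbf R\circ\mathbf P'$ is positive definite and has the same trace as $\mathbf P'$. Oppenheim's inequality gives $\det(\mathbf R\circ\mathbf P')\ge\det\mathbf P'$. Hence $\mathcal E_{\eta^r}(\mathbf P,\mathbf P')\ge\mathcal E_\eta(\mathbf P,\mathbf R\circ\mathbf P')$, and

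$$\int\log(t+\ell)\,d\mu_{\eta^r}\ge\int\log(t+\ell)\,d\mu_\eta .$$

The two measures have the same mean, so $\int\varphi_t\,d\mu_\eta\ge\int\varphi_t\,d\mu_{\eta^r}$ for all $t>0$. The same inequality holds for $(\ell-1)^2$, which is the locally uniform limit of $2(t+1)^2\varphi_t$ as $t\to\infty$. By eq. (15) and Tonelli's theorem,

$$\int\varphi\,d\mu_\eta\ge\int\varphi\,d\mu_{\eta^r}.\tag{16}$$

Under **A4**, the bound $\|\mathbf W\|\le2\sigma$ confines both measures to a fixed compact interval. For a unit vector $\vec u$, the Gaussian vector $\mathbf X^\top\vec u$ has covariance at most $K_2\mathbf I$. Bernstein's inequality for $\vec u^\top\mathbf S\vec u$ and a $\frac14$-net with $9^p$ points show that, with probability tending to one,

$$\|\mathbf S-\mathbf C\|\le K_3K_2\max(\sqrt c,c),\tag{17}$$

where $K_3$ is an absolute constant. The same holds for $\mathbf S^r$. We may thus treat $\varphi$ as bounded, and eq. (4) follows from eq. (16) and Lemma 2.

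If the convex function $\varphi$ grows at most linearly, it is a linear function plus a term which is $o(\ell)$ at infinity. The linear part is covered by the convergence of the trace. The remainder is uniformly integrable because the first moments are bounded. In this case, Lemma 2 gives eq. (4) without **A4**.

**(b) implies (c)** Suppose that (c) fails. Then there are positive $\gamma_1,\dots,\gamma_k$ and real $z_1,\dots,z_k$ with $\sum_{ab}L_{ab}z_az_b<0$. Put $\psi_a=xz_a/\gamma_a$. For small $x>0$, the quantity $D=x^2\sum_{ab}L_{ab}z_az_b+\mathcal O(x^4)$ of eq. (5) is negative. Fix such an $x$ with all $|\psi_a|<1$.

Divide the variables into $k$ groups of size $p/k+\mathcal O(1)$. Let them be independent Gaussian AR(1) processes, with variance $\gamma_a$ and coefficient $\psi_a$ in group $a$. Then **A1**–**A4** hold, with $K_2$ independent of $c$. Let $r_h=\mathbb 1\{h=0\}$.

By eq. (17), for small $c$ the spectra of $\mathbf S$ and $\mathbf S^r$ lie in $[\frac12\min_a\gamma_a,\,2\max_a\gamma_a]$ with probability tending to one. We may therefore change $\varphi$ outside this interval into a compactly supported $C^2$ function on $\mathbb R$. Write $\mathbf Z=\mathbf S-\mathbf C$, and let $a(i)$ be the group of variable $i$. By the Daleckii–Krein formula [Bha97, Chapter V], the Hessian of $\operatorname{tr}\varphi$ acts entrywise in the eigenbasis through the divided differences of $\varphi'$. Hence

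$$\operatorname{tr}\varphi(\mathbf S)=\operatorname{tr}\varphi(\mathbf C)+\operatorname{tr}(\varphi'(\mathbf C)\mathbf Z)+\frac12\sum_{ij}L_{a(i)a(j)}Z_{ij}^2+\mathrm{Rem},\qquad|\mathrm{Rem}|\le\sup|\varphi''|\,\|\mathbf Z\|_F^2,$$

where the supremum may be restricted to any interval containing the spectra of $\mathbf C$ and $\mathbf S$.

For every $\varepsilon>0$ there is a $\delta>0$, independent of $p$, such that $|\mathrm{Rem}|\le\varepsilon\|\mathbf Z\|_F^2$ whenever $\|\mathbf Z\|\le\delta$. For a polynomial, this holds because the remainder consists of traces with at least three factors $\mathbf Z$, and so is $\mathcal O(\|\mathbf Z\|\,\|\mathbf Z\|_F^2)$. The general case follows by approximating $\varphi$ in $C^2$ on a compact interval and applying the displayed bound to the difference.

We have $\mathbb E\mathbf Z=0$ and $\mathbb EZ_{ii}^2=\mathcal O(1/n)$. For distinct variables $i,j$ in groups $a,b$,

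$$\mathbb EZ_{ij}^2=\frac{\gamma_a\gamma_b}{n}\sum_{|h|<n}\Big(1-\frac{|h|}n\Big)(\psi_a\psi_b)^{|h|}=\frac{\gamma_a\gamma_b}{n}\Big(1+\frac{2\psi_a\psi_b}{1-\psi_a\psi_b}+o(1)\Big).$$

Each $Z_{ij}$ is a centred Gaussian quadratic form, so $\mathbb EZ_{ij}^4\le15(\mathbb EZ_{ij}^2)^2$. By Minkowski's inequality, $p^{-1}\|\mathbf Z\|_F^2$ is thus $\mathcal O(c)$ in $L^2$. Choose $c$ so small that the right-hand side of eq. (17) is at most $\delta$. Then $p^{-1}\mathbb E|\mathrm{Rem}|\le\mathcal O(\varepsilon c)+o(1)$. The same expansion holds for $\mathbf S^r$ with all $\psi_a=0$. Subtracting the two expansions, we find

$$\frac1p\,\mathbb E\big[\operatorname{tr}\varphi(\mathbf S)-\operatorname{tr}\varphi(\mathbf S^r)\big]=c\Big(\frac D{k^2}+\mathcal O(\varepsilon)\Big)+o(1),$$

with an implied constant that does not depend on $c$ or $\varepsilon$. For small $\varepsilon$, the right-hand side is eventually below a negative constant. Both normalized statistics are bounded and, by Lemma 2, concentrate around their means. So eq. (4) fails, and (b) does not hold. □
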